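# CALIBRATING STOCHASTIC DIVERGENCES ON FEW SCENARIOS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributionally robust optimization surrounds an empirical distribution with a neighborhood defined by a stochastic divergence. Rockafellar's axioms allow a wide choice of divergence, but rules for choosing the radius have been found one family at a time. This paper gives one rule for all divergences whose level sets are convex in the two distributions jointly.

Suppose the robust optimal value from $n$ independent samples is to bound the true optimal value with probability $1-\alpha$, for every distribution and every convex program in $d\ge2$ variables. Then the neighborhoods must be confidence regions for the distributions with $d$ atoms. This condition is shown to be nearly sufficient once $n$ is at least of order $d\log(d/\alpha)$. It must be imposed with a sample size smaller by a factor of order $\log(d/\alpha)$ and with an error probability that is a fixed power of $\alpha/d$, and the neighborhoods must be dilated by 2. For bounded, jointly convex divergences, the dilation and the logarithmic loss in sample size can be replaced by a term of order $d\log(d/\alpha)/n$ in the radius. No constant depends on the losses or on the number of states.

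Out-of-sample costs are then certified exactly for affine losses, and up to a remainder for Lipschitz convex losses. For the transport cost $|\omega-\omega'|^p$ on a fine grid in dimension $s>2p$, the least valid radius has order $d^{1/2-p/s}/\sqrt n$ when $\alpha$ is small and fixed and $n\ge d^2\log^2(d/\alpha)$.

**Keywords:** *distributionally robust optimization, stochastic divergences, divergence neighborhoods, finite-sample guarantees, moment matching, Wasserstein divergence, empirical likelihood.*

## 1 How much ambiguity is enough

A decision $x\in\mathbb R^d$ incurs a loss $f(x,\omega)$ in a state $\omega\in\Omega$. The distribution $P^*$ of the state is known only through $n$ independent observations, with empirical distribution $P_n$. Distributional robustness guards against the sampling error by minimizing $\mathcal R_\beta(f(x,\cdot))$, where

$$\mathcal R_\beta(X)=\max_{P\in\mathcal P_\beta(P_n)}E_P[X],\qquad \mathcal P_\beta(P_0)=\{P\mid\mathcal I(P\|P_0)\le\beta\}.\tag{1.1}$$

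Rockafellar [18] axiomatized the *stochastic divergences* $\mathcal I$ that can serve here and showed that all of them lead to minimization formulas for $\mathcal R_\beta$. Anyone who uses that freedom still has to choose $\beta$. Is there a way of doing so that is as general as the axioms?

One answer is to make the neighborhood contain $P^*$ with high probability, as in Ben-Tal et al. [3] and Mohajerin Esfahani and Kuhn [15]. The radius then reflects the size of the state space. For Wasserstein distance in dimension $s>2$, it decreases only like $n^{-1/s}$.

Much less is needed. The optimal value and an optimal solution of a convex program are determined by $d+1$ expectations: those of the loss and of a subgradient at the solution. It is enough that *some* distribution in the neighborhood gets these right. This underlies the use of Owen's empirical likelihood [16] by Lam and Zhou [12], and the Wasserstein profile function of Blanchet, Kang and Murthy [4]. Their results are asymptotic. Finite-sample bounds for empirical likelihood appear in [2] and, for one moment, in [14]. Finite-sample Wasserstein guarantees at the rate $n^{-1/2}$ have been obtained by Gao [11] and by Le and Malick [13], with constants that depend on the losses. All of this work relies on the form of a particular divergence.

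We show that the form is not needed. Up to the adjustments in Theorem 2.2, a neighborhood can match $d+1$ expectations of an arbitrary distribution as soon as it is a confidence region for the distributions carried by $d$ states. The only structural assumption is convexity of the sets $\{(P,P_0)\mid\mathcal I(P\|P_0)\le\beta\}$, which holds for the Wasserstein, superquantile and $\varphi$-divergences of [18]. The converse is elementary. Calibration for optimization is thereby reduced to a question about multinomial distributions on $d$ points. For empirical likelihood, special methods can give sharper bounds than this reduction. For transport costs it yields the exact order of the radius in the range given in Example 5.3.

There are two precedents for a principle of this kind. Campi and Garatti [5] showed that the worst case in scenario optimization occurs in problems with exactly $d$ support constraints. Tomczak-Jaegermann [20] showed that the Gaussian type 2 constant of a $d$-dimensional normed space can be computed, within a constant factor, from $d$ vectors. Here there need be no norm, the sampling error need not be nearly Gaussian, and the correction to $P_n$ must leave all probabilities nonnegative.

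As in [18], we take $\Omega$ to be finite, but its size never enters, and Proposition 5.4 removes the restriction from the main theorem. Section 2 states that theorem. Section 3 turns the coverage hypothesis into a supply of permissible changes to $P_n$, and Section 4 assembles them to cancel the sampling error. Section 5 draws the consequences for optimization.

## 2 Coverage in its relationship to moment matching

Let $\mathbf P(\Omega)$ be the set of probability distributions on $\Omega$, and $\delta_\omega$ the unit mass at $\omega$. For each $P_0$, let $\mathcal I(\cdot\|P_0)$ be a stochastic divergence as in [18, Definition 3.4]. Thus it is convex, takes values in $[0,\infty]$, has closed level sets, and vanishes exactly at $P_0$. The fourth axiom of [18] will not be needed. We add one that links different nominal distributions:

(I5) *the sets $\mathcal K_\beta=\{(P,P_0)\mid\mathcal I(P\|P_0)\le\beta\}$ are convex.*

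Some such link is necessary. Without it, the neighborhoods of distributions with many atoms could be shrunk at will while those of distributions with few atoms stayed the same.

Besides $\mathcal P_\beta$, we use the *doubled neighborhoods*

$$\mathcal P^+_\beta(P_0)=\{P\in\mathbf P(\Omega)\mid\tfrac12(P+P_0)\in\mathcal P_\beta(P_0)\}.\tag{2.1}$$

Their worst-case functional $\mathcal R_\beta^+$ charges at most twice the risk premium $\mathcal R_\beta(X)-E_{P_n}[X]$. When $\mathcal I(P\|P_0)$ is a norm of $P-P_0$, we have $\mathcal P_\beta^+=\mathcal P_{2\beta}$.

**Definition 2.1** (coverage and matching)**.** *Let $\mathcal P$ assign a set of distributions to each nominal distribution.*

*It covers $d$ scenarios from $m$ samples with error $\alpha$ if, for every $Q$ with at most $d$ atoms, the empirical distribution $Q_m$ of $m$ independent draws from $Q$ satisfies $\Pr\{Q\notin\mathcal P(Q_m)\}\le\alpha$.*

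*It matches $D$ moments from $n$ samples with error $\alpha$ if, for every $P^*\in\mathbf P(\Omega)$ and every $a:\Omega\to\mathbb R^D$,*

$$\Pr\{\exists\,P\in\mathcal P(P_n)\text{ with }E_P[a]=E_{P^*}[a]\}\ge1-\alpha.\tag{2.2}$$

Matching $d$ moments implies covering $d$ scenarios, with the same sample size and error: take for $a$ the indicators of the atoms of $Q$. Our main result goes in the other direction.

**Theorem 2.2** (from few scenarios to all distributions)**.** *There are universal constants $C_0,C_1$ with the following property. Let $d\ge2$, $\alpha\in(0,\frac12]$ and $L=\lceil C_0\log(d/\alpha)\rceil$.*

(a) *Suppose that $\mathcal I$ satisfies* (I5) *and $n\ge C_1Ld$. If $\mathcal P_\beta$ covers $d$ scenarios from $m=\lfloor n/(C_1L)\rfloor$ samples with error $e^{-L}$, then $\mathcal P_\beta^+$ matches $d+1$ moments from $n$ samples with error $\alpha$.*

(b) *Suppose that $\mathcal I$ is jointly convex, $\Gamma=\max_{\omega,\omega'}\mathcal I(\delta_\omega\|\delta_{\omega'})$ is finite, and $n\ge C_1$. If $\mathcal P_\beta$ covers $d$ scenarios from $m=\lfloor n/C_1\rfloor$ samples with error $e^{-L}$, then $\mathcal P_{\beta'}$ matches $d+1$ moments from $n$ samples with error $\alpha$, where*

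$$\beta'=\beta+C_1\Gamma dL/n.\tag{2.3}$$

Part (b) applies to every Wasserstein divergence in the sense of [18], whether or not the cost is a metric. It also applies to all norms of $P-P_0$ and to squared Hellinger distance. The proof of (a) uses only that $\mathcal K_\beta$ is convex and contains all pairs $(P,P)$. We do not know whether the logarithm and the doubling in (a) can be removed.

## 3 Bringing in sampling trials

Throughout this section and the next, $\varepsilon=1/100$, $\Lambda\ge1$ is a large universal constant to be fixed in Proposition 4.1, and $C_1=10^4\Lambda$. We assume that $\mathcal P_\beta$ covers $d$ scenarios from $m$ samples with error $e^{-L}$, and that

$$n\ge C_1Ld,\qquad m\ge d,\qquad\Lambda m\le n\le2C_1Lm.\tag{3.1}$$

These inequalities hold in (a), and in (b) when $n\ge C_1Ld$.

A quantity is called *negligible* if it is at most $C(dL)^Ce^{-L/C}$ for a universal $C$ that does not depend on $C_0$. The constant $C_0$ is chosen last. Since $d/\alpha\ge4$, it can be taken so large that $e^{-L}<1/80$ and that the finitely many negligible probabilities below add up to less than $\alpha$.

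For a nonnegative measure $\mu$, let $K(\mu)$ be the set of signed measures $\Delta$ such that $(\mu+\Delta,\mu)$ is a nonnegative multiple of an element of $\mathcal K_\beta$. Think of $\mu$ as the share of the nominal distribution that is used up in making the change $\Delta$. By (I5), the pairs $(\Delta,\mu)$ with $\Delta\in K(\mu)$ form a convex cone containing every $(0,\mu)$. Therefore such relations can be added, multiplied by nonnegative numbers and averaged. They persist when $\mu$ is increased or $\Delta$ is multiplied by a number in $[0,1]$. Moreover,

$$\Delta\in K(\mu)\implies\Delta\ge-\mu,\qquad\quad\Delta\in K(P_n)\implies P_n+\Delta\in\mathcal P_\beta(P_n).\tag{3.2}$$

A *trial* consists of finitely many slots with masses adding up to 1. The slots are labeled by states, with at most $d$ different labels in all. They also carry counts which, conditionally on the masses and labels, are multinomial with $m$ draws. Placing the masses at the labels gives a distribution $Q$, and placing the counts divided by $m$ there gives $Q_m$. The trial *succeeds* if

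$$Q-Q_m\in K(Q_m).\tag{3.3}$$

By the coverage hypothesis, it fails with conditional probability at most $e^{-L}$. We will construct trials that are correlated with the data and then average (3.3) with the data held fixed.

One state $o$ will serve as a reservoir that balances total mass. For a signed measure $\nu$ and a function $b$, write

$$\nu^\circ=\nu-\nu(\Omega)\delta_o,\qquad\nu[b]=\sum\nolimits_\omega\nu(\omega)b(\omega).$$

Certain small changes are always permitted. They will compensate for failed trials.

**Lemma 3.1** (transfers between two states)**.** *For all states $\omega,o$ and all $q\in(0,\frac12]$,*

$$\pm\tfrac1{13}\min\{q,\sqrt{q/m}\}\,\delta_\omega^\circ\in K(2q\delta_\omega+\delta_o).\tag{3.4}$$

*For every nonnegative measure $\nu$ of total mass $\tau$,*

$$\nu^\circ\in K(2m\tau\delta_o),\qquad-\nu^\circ\in K(26\nu+13m\tau\delta_o).\tag{3.5}$$

**Proof.** We may suppose $\omega\ne o$. Let $Q=q\delta_\omega+(1-q)\delta_o$, first with $q\ge1/m$. The standardized count $Z$ at $\omega$ has $EZ^4\le5$. Hölder's inequality in the form

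$$E|Z|\ge(EZ^2)^{3/2}/(EZ^4)^{1/2}\tag{3.6}$$

gives $EZ^+=EZ^-\ge1/(2\sqrt5)$. By the Paley-Zygmund inequality, each of the events $\pm Z\ge1/(4\sqrt5)$ has probability at least $1/80$. Each therefore contains a successful outcome, at which $|Q_m(\omega)-q|\ge\frac1{13}\sqrt{q/m}$. A convex combination of that pair $(Q,Q_m)$ with $(Q,Q)$ gives (3.4). For $q<1/m$, multiply the relation for $1/m$ by $mq$.

The second relation in (3.5) is a sum of multiples of (3.4) with $q=1/m$. For the first, take $q=1/(2m)$. Then $Q_m=\delta_o$ with probability at least $\frac12$, so $\delta_\omega^\circ/(2m)\in K(\delta_o)$. □

Now fix $P^*$ and $a:\Omega\to\mathbb R^{d+1}$, and put $b=(1,a)\in\mathbb R^{d+2}$. Expectations of functions on $\Omega$ are under $P^*$ unless otherwise indicated. Since nothing is assumed about the tails of $a$, its extreme values have to be separated from the rest. The next lemma is a version of the reweighting of Cohen et al. [7].

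**Lemma 3.2** (damping extreme states)**.** *For any $R>0$ there is $u:\Omega\to[0,1]$ such that, with $\S=E[u^2bb^T]$,*

$$u(\omega)^2b(\omega)b(\omega)^T\preceq R\,\S\ \text{ for all }\omega,\qquad P^*\{u<1\}\le(d+2)/R.\tag{3.7}$$

**Proof.** For $t>0$, consider the functions $w:\Omega\to[0,1]$ such that $w(\omega)b(\omega)b(\omega)^T\preceq R(E[wbb^T]+t\,\mathrm{Id})$ for all $\omega$. They form a nonempty compact set that is closed under pointwise maxima, so there is a greatest one, $w_t$.

Put $A_t=E[w_tbb^T]+t\,\mathrm{Id}$. Wherever $w_t<1$ we have $w_tb^TA_t^{-1}b=R$, since otherwise $w_t$ could be increased there. Hence

$$R\,P^*\{w_t<1\}\le E[w_tb^TA_t^{-1}b]\le d+2.$$

As $t\searrow0$, the functions $w_t$ decrease to a limit $w$, and the sets $\{w_t<1\}$ increase to $\{w<1\}$. Take $u=\sqrt w$. □

We use this with

$$R=n/(\Lambda L)>d+2,\qquad h=\Lambda L(d+2)\le\varepsilon n/4.\tag{3.8}$$

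Call a state *extreme* if $u<1$ there. The expected number of extreme observations is at most $h$. Their number is therefore at most $3h$, except with the negligible probability $e^{-h}$.

Finally, we need the matrix Chernoff bounds [21, Theorem 1.1]. Let $Y$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $B$. Then

$$\begin{aligned}\Pr\{\lambda_{\min}(Y)\le\tfrac12\lambda_{\min}(EY)\}&\le re^{-\lambda_{\min}(EY)/(8B)},\\ \Pr\{\lambda_{\max}(Y)\ge t\}&\le r2^{-t/B}\quad\text{for }t\ge6\lambda_{\max}(EY).\end{aligned}\tag{3.9}$$

## 4 Canceling the sampling error

Divide the indices of the observations $\omega_1,\dots,\omega_n$ into two blocks of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $I$ be either block and $J$ the other. Put

$$S=(\omega_i)_{i\in I},\qquad n_0=|J|\ge n/3,\qquad\mu_J=\frac1n\sum_{j\in J}u(\omega_j)\delta_{\omega_j}.$$

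By (3.7) and (3.9), applied on the range $V$ of $\S$, we have

$$\S_J:=\sum_{j\in J}u(\omega_j)^2b(\omega_j)b(\omega_j)^T\succeq\frac{n_0}2\,\S\tag{4.1}$$

except with negligible probability.

The sampling error in block $I$ splits according to $b=ub+(1-u)b$. The first part will be canceled by reweighting block $J$.

**Proposition 4.1** (the damped part)**.** *Fix a state $o$ and observations in $J$ satisfying (4.1). If $\Lambda$ is large enough, then except with negligible probability over $S$, there is a signed measure $\nu$ such that*

$$\nu[b]=\frac1n\sum_{i\in I}\big(E[ub]-u(\omega_i)b(\omega_i)\big),\qquad\nu^\circ\in K(\varepsilon\mu_J+\varepsilon\delta_o).\tag{4.2}$$

**Proof.** Let $r=\dim V$, which is positive by (3.7) and (3.8). Choose coordinates on $V$ in which $\S_J=\mathrm{Id}$. Write $y=ub$, $y_j=y(\omega_j)$ and $u_j=u(\omega_j)$. Then

$$\sum_{j\in J}y_jy_j^T=\mathrm{Id},\qquad E[yy^T]\preceq\frac2{n_0}\mathrm{Id},\qquad|y|^2\le\frac{2R}{n_0}.\tag{4.3}$$

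The vector to be produced is $v/n$, where $v=\sum_{i\in I}(Ey-y(\omega_i))$.

*Step 1: selecting a few observations.* Let $k=\min\{d-1,r\}$, so that $k\le r\le4k$. For $j\in J$, set

$$\pi_j=\frac12\Big(\frac{|y_j|^2}r+\frac1{n_0}\Big),\qquad q_j=\frac1{4kn_0\pi_j}\in\Big[\frac1{6R},\frac1{2k}\Big].\tag{4.4}$$

Draw $j_1,\dots,j_k$ from the distribution $\pi$, independently of each other and of $S$. This is leverage sampling, as in [19].

Let $U$ be the $r\times k$ matrix with columns $y_{j_t}/\sqrt{k\pi_{j_t}}$, and let $T=UU^T$. The columns have squared norm at most 8, so $ET=\mathrm{Id}$ and $ET^2\preceq9\,\mathrm{Id}$. The inequality $\sqrt x\ge x/2-x^2/54$ for $x\ge0$ then yields

$$M:=E[T^{1/2}]\succeq\tfrac13\mathrm{Id}.\tag{4.5}$$

From a singular value decomposition of $U$, choose an $r\times k$ matrix $O$ with $O^TO=\mathrm{Id}$ and $UO^T=T^{1/2}$.

*Step 2: a Gaussian vector that carries the error.* The randomness introduced in this step is independent of the indices $j_t$. Take independent copies $\omega_i'$ of the $\omega_i$, $i\in I$, and put $z_i=y(\omega_i')-y(\omega_i)$. Then

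$$E\Big[\sum z_i\,\Big|\,S\Big]=v,\qquad E\sum z_iz_i^T\preceq8\,\mathrm{Id},\qquad|z_i|^2\le\frac{24}{\Lambda L}.$$

By (3.9), the event $\mathcal A=\{\sum z_iz_i^T\preceq48\,\mathrm{Id}\}$ fails with negligible probability.

Let $\eta_i$ be absolute values of independent standard normal variables. Conditionally on the unordered pairs $\{\omega_i,\omega_i'\}$, the vector

$$g_0=\tfrac1{21}1_{\mathcal A}M^{-1}\sum\eta_iz_i$$

is centered Gaussian with covariance at most $\frac{9\cdot48}{441}\mathrm{Id}\preceq\mathrm{Id}$. Add a conditionally independent centered Gaussian vector with the complementary covariance. The sum $g$ is standard normal in $V$, and

$$M\,E[g\mid S]=c\,(v-\rho_1),\qquad c=\tfrac1{21}\sqrt{2/\pi},\qquad\rho_1=E\Big[1_{\mathcal A^c}\sum z_i\,\Big|\,S\Big].\tag{4.6}$$

Here $E|\rho_1|\le(8r\Pr\mathcal A^c)^{1/2}$ is negligible. Put $\gamma=O^Tg$. Conditionally on the indices, $\gamma$ is standard normal in $\mathbb R^k$. Since $U\gamma=T^{1/2}g$, we also have

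$$E[U\gamma\mid S]=c\,(v-\rho_1).\tag{4.7}$$

*Step 3: passing to signs.* Let $\bar\gamma_t=\gamma_t1_{\{|\gamma_t|\le\sqrt L\}}$. With additional randomness, write $\gamma_t=L^{-1/2}\sum_{l=1}^L\gamma_{tl}$ for independent standard normal $\gamma_{tl}$. Then

$$E[\operatorname{sign}\gamma_{tl}\mid\gamma_t]=\psi(\gamma_t),\qquad\psi(x)=2\Phi(x/\sqrt{L-1})-1,$$

where $\Phi$ is the standard normal distribution function. The function $\psi$ is odd, and by concavity $\psi(x)\ge x/(2\sqrt L)$ on $[0,\sqrt L]$.

Draw a further sign $\chi_t$ with conditional mean $\bar\gamma_t/(2\sqrt L\,\psi(\gamma_t))\in[0,1]$, and put $\sigma_{tl}=\chi_t\operatorname{sign}\gamma_{tl}$. That mean is even in $\gamma_t$, so multiplication by $\chi_t$ preserves the law of $(\gamma_{tl})_l$. Hence the $\sigma_{tl}$ are independent fair signs, conditionally on the indices. Conditionally on everything in Steps 1 and 2, however, $\sum_l\sigma_{tl}$ has mean $\frac12\sqrt L\,\bar\gamma_t$.

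*Step 4: the trial.* Let $N,N'$ be the counts of two slots of mass $q_j/L$ each, and put $\kappa_j=E|N-N'|/(2m)$. With $\lambda=2mq_j/L$, the difference $N-N'$ has variance $\lambda$ and fourth moment at most $3\lambda^2+\lambda$. So (3.6) gives $E|N-N'|\ge\frac12\min\{\lambda,\sqrt\lambda\}$. Using $q_j\ge\Lambda L/(6n)$ and $n\ge\Lambda m$, we get

$$\tfrac12\sqrt L\,\kappa_j\ge\tfrac18\min\{q_j/\sqrt L,\sqrt{q_j/m}\}\ge\zeta\sqrt{q_j},\qquad\zeta=\tfrac1{20}\sqrt{\Lambda/n}.\tag{4.8}$$

We can therefore choose $p_j\in[0,u_j]$ with $\frac12\sqrt L\,\kappa_jp_j=\zeta\sqrt{q_j}\,u_j$.

For each $t\le k$ and $l\le L$, make a pair of slots of mass $q_{j_t}/L$ each. Their total mass is at most 1 by (4.4), and one more slot takes the remainder. Given the indices, draw independent Bernoulli variables $B_t$ with means $p_{j_t}$. The first slot of pair $(t,l)$ is labeled $\omega_{j_t}$ if $B_t=1$. All other slots are labeled $o$. There are at most $k+1\le d$ labels.

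Draw fresh multinomial counts. Then exchange the two counts in pair $(t,l)$, if necessary, so that the first is the smaller when $\sigma_{tl}=1$ and the larger when $\sigma_{tl}=-1$. The multinomial law is invariant under exchanges within pairs, and the signs are independent and fair. The new counts are thus still multinomial, conditionally on the indices and the $B_t$. We have constructed a trial.

Let $N_t$ be the total count in the first slots of the pairs $(t,l)$, $l\le L$. Then $Q-Q_m=\xi^\circ$, where

$$\xi=\sum_tB_t\,(q_{j_t}-N_t/m)\,\delta_{\omega_{j_t}}.$$

Averaging over the fresh counts replaces $q_{j_t}-N_t/m$ by $\kappa_{j_t}\sum_l\sigma_{tl}$. Step 3 and the choice of $p_j$ now give

$$E[\xi[b]\mid S]=\zeta\,E\Big[\sum_t\sqrt{q_{j_t}}\,y_{j_t}\bar\gamma_t\,\Big|\,S\Big]=\vartheta\,E[U\bar\gamma\mid S],\qquad\vartheta=\frac{\zeta}{2\sqrt{n_0}}.\tag{4.9}$$

The count in a first slot is at most the total for its pair. Therefore

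$$E[Q_m\mid S]\le\sum_j2k\pi_jp_jq_j\delta_{\omega_j}+\delta_o\le\tfrac32\mu_J+\delta_o.\tag{4.10}$$

*Step 5: removing the biases.* Let $\bar\xi=E[1_{\rm success}\,\xi\mid S]$. By (3.3) and (4.10), $\bar\xi^\circ\in K(\frac32\mu_J+\delta_o)$.

Truncation contributes the error $E|U(\gamma-\bar\gamma)|\le3ke^{-L/2}$. For the failures, apply Cauchy-Schwarz conditionally on the indices and the $B_t$, and then use $p_j\le u_j$:

$$E\big[1_{\rm failure}|\xi[b]|\big]\le\frac{e^{-L/2}}{\sqrt m}\,E\sum_t\sqrt{q_{j_t}}\,|y_{j_t}|\le\vartheta\,\frac{3ke^{-L/2}}{\zeta\sqrt m}.$$

The last fraction is negligible because $n\le2C_1Lm$. Together with (4.7) and (4.9), this shows that

$$\bar\xi[b]=\vartheta\,(cv-\rho)$$

with $E|\rho|$ negligible. Except with negligible probability, then, $|\rho|\le1/(5d)$.

On that event, define

$$\xi'=\vartheta\sum_{j\in J}\langle\rho,y_j\rangle u_j\delta_{\omega_j},$$

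so that $\xi'[b]=\vartheta\rho$ by (4.3). We have $|y_j|\le3\sqrt{k\pi_j}$ and $\vartheta=\zeta\sqrt{q_j}\sqrt{k\pi_j}$. By (4.8), the $j$th coefficient of $\xi'$ has absolute value at most

$$3k|\rho|\,\pi_ju_j\,\zeta\sqrt{q_j}\le\pi_ju_j\cdot\tfrac1{13}\min\{q_j,\sqrt{q_j/m}\}.$$

Summing (3.4) with weights $\pi_ju_j$ gives $\xi'^\circ\in K(\frac32\mu_J+\delta_o)$.

Take $\nu=(\bar\xi+\xi')/(nc\vartheta)$. Then $\nu[b]=v/n$. Since $1/(nc\vartheta)\le40/(c\sqrt\Lambda)$, we obtain (4.2) by choosing $\Lambda$ so that $120/(c\sqrt\Lambda)\le\varepsilon$. □

The second part of the error can involve states that have never been observed, so reweighting will not remove it. It is canceled directly by the signed measure

$$\theta_I=\frac1n\sum_{i\in I}\big[(1-u)P^*-(1-u(\omega_i))\delta_{\omega_i}\big].\tag{4.11}$$

We show that half of this change is permitted. This is the step that causes the doubling and the logarithmic loss of sample size in Theorem 2.2(a).

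**Proposition 4.2** (the extreme part)**.** *Suppose in addition that $n\ge C_1Lm$, and fix a state $o$. Except with negligible probability over $S$,*

$$\tfrac12\theta_I^\circ\in K\Big(\frac2{3n}\sum_{i\in I}\delta_{\omega_i}+\varepsilon\delta_o\Big).\tag{4.12}$$

**Proof.** Independently for each $i\in I$, let $s_i=\omega_i$ with probability $1-u(\omega_i)$, and otherwise let $s_i$ be a blank. A blank is read as $o$ when used as a label. Let $s_i'$ be an independent copy of $s_i$.

Call $i$ *active* if $s_i$ and $s_i'$ are not both blank. Divide the active indices, in increasing order, into as few groups of size at most $d-1$ as possible. For each group, make one slot of mass $q=1/(8m)$ per index, and a remaining slot labeled $o$. Draw fresh multinomial counts $N_i$, and

$$\text{label slot }i\text{ by }s_i\text{ if }N_i>0,\qquad\text{by }s_i'\text{ if }N_i=0.\tag{4.13}$$

The unordered pairs $\{s_i,s_i'\}$ determine the groups. Given those pairs, their orderings are independent, fair, and independent of the counts. The labels in (4.13) are therefore conditionally independent of the counts, and each group gives a trial. In it,

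$$Q-Q_m=\sum_i\big(A_i'\,\delta_{s_i'}^\circ-A_i\,\delta_{s_i}^\circ\big),\qquad A_i'=q1_{\{N_i=0\}},\quad A_i=(N_i/m-q)1_{\{N_i>0\}}.$$

Both coefficients are nonnegative, and both have mean $\bar q=q(1-q)^m\ge7q/8$ over the counts. Summing over the groups gives

$$E\Big[\sum(Q-Q_m)\,\Big|\,S\Big]=n\bar q\,\theta_I^\circ.\tag{4.14}$$

Suppose $S$ has at most $3h$ extreme observations. The expected number of groups given $S$ is then at most $1+4h/(d-1)\le17\Lambda L$. By (4.13), no count is ever placed at a label $s_i'$. Hence

$$E\Big[\sum Q_m\,\Big|\,S\Big]\le q\sum_{i\in I}\delta_{\omega_i}+17\Lambda L\,\delta_o.\tag{4.15}$$

The successful trials contribute to (4.14) an element of $K(\mu)$, where $\mu$ is the right side of (4.15).

The failed trials contribute $\nu_+^\circ-\nu_-^\circ$, for nonnegative measures $\nu_\pm$ with $\nu_-$ carried by the observations in $S$. Let $\tau$ be the total mass of $\nu_++\nu_-$. We have $A_i+A_i'=|q-N_i/m|$, and the expected number of active indices is at most $2h$. Cauchy-Schwarz therefore gives

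$$E\tau\le2h\,e^{-L/2}\sqrt{q/m}\le h\,e^{-L/2}/m.$$

Thus $\tau\le q/260$ except with negligible probability. In that case (3.5) places the contribution of the failed trials in $K(\frac q{10}\sum_I\delta_{\omega_i}+\delta_o)$. Altogether,

$$n\bar q\,\theta_I^\circ\in K\Big(\frac{11q}{10}\sum_{i\in I}\delta_{\omega_i}+18\Lambda L\,\delta_o\Big).$$

Divide by $2n\bar q$. The first coefficient becomes less than $2/(3n)$, and the second at most $83\Lambda Lm/n\le\varepsilon$. □

**Proof of Theorem 2.2.** Under the assumptions of (b), joint convexity and a maximal coupling give

$$\mathcal I(P\|P_0)\le\tfrac12\Gamma\|P-P_0\|_1.\tag{4.16}$$

If $n<C_1Ld$, then $\beta'\ge\Gamma$, and $P=P^*$ does the matching. So we may assume (3.1) in both parts.

Call $j\in J$ *suitable* if $\omega_j$ is not extreme and the conclusion of Proposition 4.1 holds with $o=\omega_j$. In part (a), require the conclusion of Proposition 4.2 as well. Condition on block $J$ and apply Markov's inequality. Except with negligible probability, the required conclusions hold for at least three quarters of $J$. There are also at most $3h\le\varepsilon n$ extreme observations, so at least $n/5$ indices in $J$ are suitable. The average $\varrho_J$ of $\delta_{\omega_j}$ over these indices then satisfies $\varrho_J\le5\mu_J$.

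For each suitable reservoir, the measure $\nu$ in (4.2) satisfies

$$(\nu+\theta_I)[b]=\frac1n\sum_{i\in I}\big(E[b]-b(\omega_i)\big).$$

The first coordinate of $b$ is 1, so $\nu+\theta_I$ has total mass zero and equals $\nu^\circ+\theta_I^\circ$.

Average $\nu^\circ$ over the suitable reservoirs, add the results for the two choices of $(I,J)$, and call the sum $\Delta_1$. Define $\Delta_2$ in the same way from $\theta_I^\circ$. Then

$$P:=P_n+\Delta_1+\Delta_2\quad\text{satisfies}\quad P[b]=E_{P^*}[b].\tag{4.17}$$

The two measures $\mu_J$ add up to $uP_n$. The norms $\|\theta_I\|_1$ for the two blocks add up to at most $4h/n\le\varepsilon$. It follows that

$$\Delta_1\in K(6\varepsilon uP_n),\qquad P_n+\Delta_2\ge(1-5\varepsilon)uP_n,\qquad\|\Delta_2\|_1\le8h/n.\tag{4.18}$$

By (3.2), $P\ge(1-11\varepsilon)uP_n\ge0$. Thus $P$ is a probability distribution with the required moments.

In (a), Proposition 4.2 gives $\frac12\Delta_2\in K((\frac23+5\varepsilon)P_n)$. Hence

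$$\tfrac12(P-P_n)\in K\big((\tfrac23+8\varepsilon)P_n\big)\subset K(P_n),$$

which says that $P\in\mathcal P_\beta^+(P_n)$.

In (b), put $\mu=6\varepsilon uP_n$ and write

$$(P,P_n)=(\mu+\Delta_1,\ \mu)+(P_n-\mu+\Delta_2,\ P_n-\mu).$$

All four measures on the right are nonnegative by (4.18), and the two in each pair have equal mass. The first pair is a multiple of an element of $\mathcal K_\beta$. Joint convexity, with (4.16) applied to the second pair, gives

$$\mathcal I(P\|P_n)\le\beta+4\Gamma h/n\le\beta'.\qquad\square$$

## 5 Returning to optimization

By a *convex program in $d$ variables* we mean a closed convex set $\mathcal X\subset\mathbb R^d$ together with finite convex functions $f(\cdot,\omega)$ on $\mathbb R^d$. We assume that $F(x)=E_{P^*}[f(x,\cdot)]$ attains its minimum $F^*$ over $\mathcal X$ at some $x^*$. For an assignment $\mathcal P$ of nonempty compact convex ambiguity sets, the best-case and worst-case optimal values are

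$$\underline v=\inf_{x\in\mathcal X}\min_{P\in\mathcal P(P_n)}E_P[f(x,\cdot)],\qquad\overline v=\inf_{x\in\mathcal X}\max_{P\in\mathcal P(P_n)}E_P[f(x,\cdot)].$$

**Theorem 5.1** (guarantees for all convex programs)**.**

(a) *Suppose $\mathcal P$ matches $d+1$ moments from $n$ samples with error $\alpha$. For every $P^*$ and every convex program in $d$ variables, the following hold with probability at least $1-\alpha$. The point $x^*$ is optimal for some distribution in $\mathcal P(P_n)$, and $\underline v\le F^*\le\overline v$. If $f$ is affine in $x$, then also $F(x)\le\max_{P\in\mathcal P(P_n)}E_P[f(x,\cdot)]$ for all $x$ at once.*

(b) *Conversely, suppose $\Pr\{F^*\le\overline v\}\ge1-\alpha$ for every $P^*$ and all losses linear in $x\in[-1,1]^d$. Then $\mathcal P$ covers $d$ scenarios from $n$ samples with error $\alpha$.*

**Proof.** For (a), the sum rule and the optimality condition [17, Theorems 23.8 and 27.4] provide subgradients $g(\omega)\in\partial f(x^*,\omega)$ such that $\langle E_{P^*}[g],x-x^*\rangle\ge0$ on $\mathcal X$. Let $P$ match the $d+1$ moments $(f(x^*,\cdot),g)$. For $x\in\mathcal X$,

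$$E_P[f(x,\cdot)]\ge F^*+\langle E_{P^*}[g],x-x^*\rangle\ge F^*=E_P[f(x^*,\cdot)].$$

This proves the first assertions. For affine losses, $E_P[f(x,\cdot)]=F(x)$ for every $x$.

For (b), let $P^*=Q$ have atoms $\omega^1,\dots,\omega^k$ with $k\le d$, and take

$$f(x,\omega)=\sum_{i\le k}x_i\big(1_{\{\omega=\omega^i\}}-Q(\omega^i)\big).$$

Then $F^*=0$. If $Q\notin\mathcal P(Q_n)$, the vectors $(P(\omega^i)-Q(\omega^i))_{i\le k}$ for $P\in\mathcal P(Q_n)$ form a compact convex set that misses the origin. Strict separation gives $\overline v<0$. □

Let $\beta^{\rm opt}(d,n,\alpha)$ be the infimum of the radii for which $\mathcal P_\beta$ gives $\Pr\{F^*\le\overline v\}\ge1-\alpha$ for all distributions and all convex programs in $d$ variables. Let $\beta^{\rm cov}(d,m,\alpha)$ be the infimum of the radii that cover $d$ scenarios from $m$ samples with error $\alpha$. For bounded, jointly convex divergences and $n\ge C_1$, Theorems 2.2 and 5.1 give

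$$\beta^{\rm cov}(d,n,\alpha)\ \le\ \beta^{\rm opt}(d,n,\alpha)\ \le\ \beta^{\rm cov}\big(d,\lfloor n/C_1\rfloor,e^{-L}\big)+C_1\Gamma dL/n.\tag{5.1}$$

For a norm of $P-P_0$ and $n\ge C_1Ld$, another upper bound is $2\beta^{\rm cov}(d,\lfloor n/(C_1L)\rfloor,e^{-L})$.

The lower bound holds for every divergence. Some divergences are infinite unless $\operatorname{supp}P\subset\operatorname{supp}P_0$, among them the Kullback-Leibler and superquantile divergences as oriented in [18]. For these no finite radius works on a space with two or more states, because a rare atom is usually missed by the sample.

For nonlinear losses, Theorem 5.1 bounds the true optimal value rather than the true cost of the robust decision. That cost can be bounded with a remainder. The separation of the loss into a tangent part and a nonnegative part, used next, follows Carmon, Livni and Yehudayoff [6]. We assume Lipschitz continuity. Without it, even ordinary empirical minimization of bounded convex losses can fail in two variables [9].

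**Theorem 5.2** (out-of-sample costs)**.** *Assume the hypotheses of Theorem 2.2(a), with coverage error $\frac12e^{-L}$. Consider a convex program in $d$ variables with $\mathcal X$ compact and every $f(\cdot,\omega)$ Lipschitz with constant $\ell$ in some norm. Put $G=\ell\operatorname{diam}\mathcal X$. With probability at least $1-2\alpha$, every $x\in\mathcal X$ satisfies $\mathcal R_\beta^+(f(x,\cdot))\ge F^*$ and*

$$\sqrt{F(x)-F^*}\le\sqrt{\mathcal R_\beta^+(f(x,\cdot))-F^*}+\sqrt\eta,\qquad\eta=C\,G\,\frac{d\log^2(n/\alpha)}n,\tag{5.2}$$

*where $C$ is universal.*

**Proof.** The function $H(P,P_0)=\sum_\omega(\sqrt{P(\omega)}-\sqrt{P_0(\omega)})^2$ is jointly convex and is dominated by relative entropy. For $Q$ with at most $d$ atoms, Agrawal [1, Theorem I.3] proved that $E\exp(\frac m2\mathrm{KL}(Q_m\|Q))\le2^{d-1}$. Therefore

$$\Pr\{H(Q,Q_m)>t\}\le\tfrac12e^{-L}\quad\text{for}\quad t=2(d+L)/m.$$

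The proof of Theorem 2.2(a) thus applies to the convex set $\mathcal K_\beta\cap\{H\le t\}$. With probability at least $1-\alpha$, it yields $P\in\mathcal P_\beta^+(P_n)$ that matches the moments in the proof of Theorem 5.1(a) and satisfies

$$H(P,P_n)\le16H\big(\tfrac12(P+P_n),P_n\big)\le16t.$$

Put $B_x=f(x,\cdot)-f(x^*,\cdot)-\langle g,x-x^*\rangle$. It has values in $[0,2G]$ and is $2\ell$-Lipschitz in $x$. With $\lambda_x=\langle E_{P^*}[g],x-x^*\rangle\ge0$, we have

$$F(x)-F^*=\lambda_x+E_{P^*}B_x,\qquad\mathcal R_\beta^+(f(x,\cdot))-F^*\ge\lambda_x+E_PB_x.\tag{5.3}$$

The Euclidean triangle inequality gives $\sqrt{E_{P_n}B_x}\le\sqrt{E_PB_x}+\sqrt{32Gt}$.

For fixed $x$, nonnegativity gives the lower-tail bound

$$\Pr\{E_{P_n}B_x\le E_{P^*}B_x-z\}\le\exp\big(-nz^2/(2E_{P^*}B_x^2)\big).$$

Consequently $\sqrt{E_{P^*}B_x}\le\sqrt{E_{P_n}B_x}+2\sqrt{G\tau/n}$, except with probability $e^{-\tau}$. Take $\tau=d\log(3n)+\log(1/\alpha)$, and apply this on a net of $\mathcal X$ with radius $(\operatorname{diam}\mathcal X)/n$ and at most $(3n)^d$ points. The inequality extends to all of $\mathcal X$ with the extra term $2\sqrt{2G/n}$.

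Since $d\le n$, both $t$ and $\tau/n$ are at most a constant times $d\log^2(n/\alpha)/n$. Hence $\sqrt{E_{P^*}B_x}\le\sqrt{E_PB_x}+\sqrt\eta$ for all $x$, and (5.3) gives (5.2). □

For a minimizer $\hat x$ of $\mathcal R_\beta^+(f(x,\cdot))$, with $\underline v$ and $\overline v$ formed from $\mathcal P_\beta^+$, the same event yields the observable bound

$$F(\hat x)\le\overline v+2\sqrt{\eta(\overline v-\underline v)}+\eta.$$

When $\overline v-\underline v$ has order $n^{-1/2}$, the remainder has order $n^{-3/4}$ apart from logarithms.

**Example 5.3** (the Wasserstein radius)**.** *Let $\mathcal I$ be the Wasserstein divergence with cost $|\omega-\omega'|^p$ on $\Omega\subset(0,1]^s$, where $p\ge1$ and $s>2p$. Suppose $\Omega$ contains the grid $\{1/N,\dots,1\}^s$ with $N=\lceil d^{1/s}\rceil$. For $d\ge2$, $\alpha$ below a universal constant, and $n\ge d^2\log^2(d/\alpha)$,*

$$\beta^{\rm opt}(d,n,\alpha)\asymp\frac{d^{1/2-p/s}+\sqrt{\log(1/\alpha)}}{\sqrt n},\tag{5.4}$$

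*with constants depending only on $p$ and $s$.*

**Detail.** By [10, Lemma 5], $\mathcal I(Q\|Q_m)$ is at most a constant times

$$Z=\sum_{l\ge1}2^{-pl}\sum_A|Q(A)-Q_m(A)|,$$

where the inner sum is over the dyadic cubes of side $2^{-l}$. If $Q$ has at most $d$ atoms, that inner sum has mean at most $\sqrt{\min\{2^{sl},d\}/m}$. So $EZ\le Cd^{1/2-p/s}/\sqrt m$.

Changing one observation changes $Z$ by at most $2/m$. By the bounded differences inequality, $Z\le EZ+\sqrt{2L/m}$ except with probability $e^{-L}$. The upper bound in (5.4) now follows from (5.1), since $dL/n\le C/\sqrt n$ and $\sqrt{\log d}\le Cd^{1/2-p/s}$. For $n<C_1$ it follows from (4.16).

For the lower bound, let $Q$ be uniform on $d$ grid points. Then $\mathcal I(Q\|Q_n)\ge\frac12N^{-p}Y$, where $Y=\|Q-Q_n\|_1$. By (3.6), $EY\ge\sqrt{d/(10n)}$, while $EY^2\le d/n$. The Paley-Zygmund inequality gives $Y\ge\frac12\sqrt{d/(10n)}$ with probability at least $1/40$. This accounts for the first term in (5.4). For the second, take $Q$ uniform on two grid points at distance at least $\frac12$ and use the standard lower bound for binomial tails. □

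For $p=1$, the bound for norms gives the same order up to logarithmic factors whenever $n\ge C_1Ld$. As $d$ grows toward $n$, the expression $d^{1/2-1/s}/\sqrt n$ passes from the rate $n^{-1/2}$ of [4] to the rate $n^{-1/s}$ of [15].

Finally, the true distribution may be continuous, even when the divergence is defined only for finitely supported distributions.

**Proposition 5.4** (general state spaces)**.** *Let $\Omega$ be a measurable space. Suppose the hypotheses of one part of Theorem 2.2 hold on every finite subset of $\Omega$, with the same parameters and, in (b), a common bound $\Gamma$. Then the conclusion of that part holds for every probability measure $P^*$ and every integrable $a:\Omega\to\mathbb R^{d+1}$, with the matching distribution finitely supported, provided the event in (2.2) is measurable.*

**Proof.** Let $A$ be the smallest affine set carrying the law of $a$, and discard the states mapped outside it. The mean $\bar a$ is interior, relative to $A$, to the convex hull of the values of $a$. Otherwise a supporting hyperplane would carry the law. Hence $\bar a$ is relatively interior to the convex hull of finitely many of those values whose affine hull is $A$.

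Fix $t\in(0,1)$ and take the empirical distribution $P_N$ of $N$ draws from $P^*$. By the law of large numbers, with probability tending to 1 there is a finitely supported $P'$ such that $\tilde P=(1-t)P_N+tP'$ has $E_{\tilde P}[a]=\bar a$. Theorem 2.2 applies to $\tilde P$.

The event in (2.2) depends on the true distribution only through $\bar a$. The unconditional law of $n$ draws from $\tilde P$ differs from $(P^*)^n$ in total variation by at most $nt+n^2/N+o(1)$. Let $N\to\infty$ and then $t\to0$. □

The $\chi^2$-based bounds of Duchi and Namkoong [8], like the Wasserstein bounds of [11] and [13], adapt the radius to a given class of losses and can be smaller for a favorable class. What (5.1) describes is the radius that serves all convex programs of a given dimension.
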